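# CORE DETERMINING CLASS: A SQUARE LAW FOR CONFIDENCE POLYTOPES

Claude

*Autonomous unpublished manuscript*

When unobserved events and observed outcomes are linked by a connected bipartite graph with $d$ vertices, the identified set is described by the $s$ irredundant inequalities of the exact Core Determining Class. We ask how many redundant inequalities must be put back to obtain a precise confidence region from $n$ i.i.d. outcomes, with precision measured in total variation. On every such graph it is enough to add sums of two irredundant inequalities. The resulting polytope has at most $s^2$ inequalities and covers the identified set in finite samples. At a fixed confidence level its radius is $O(\sqrt{r\log(2s)/n})$ with Bonferroni critical values, and $O(\sqrt{r/n}\,\log d)$ with unequal ones. Here $r$ is the induced matching number of the graph, and $\sqrt{r/n}$ is the minimax radius when $2\le r\le n$.

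The square cannot be lowered. For every $\delta>0$ there are graphs on which any polytope with $s^{2-\delta}$ inequalities that covers the identified set, however it is chosen from the data, needs order $(d/\log d)^2$ observations to reach a small fixed radius. Order $d\log d$ suffices for ours. On other graphs, for large $n$, no fixed power of $s$ removes the factor $\sqrt{\log s}$.

*Keywords*: Core Determining Class, Redundant Inequalities, Confidence Region, Minimax Rate

## 1. Introduction.

Consider a model that tells us which outcomes each unobserved event can produce, but not which one it does produce. The distribution of the outcomes then restricts the distribution of the events through Artstein's inequalities, one for each set of events. Luo and Wang (2016) show that the irredundant inequalities can be read off the bipartite graph of the model. They propose to discard the others before doing inference, and to thin the remainder further by a linear program.

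An inequality that is redundant for identification need not be redundant for inference. With sample frequencies, each retained inequality must be relaxed by a margin for noise. A discarded inequality is recovered by adding retained ones, and their margins add up even when their sampling errors cancel. This raises a question: **if $s$ inequalities identify the set, how many are needed to estimate it precisely?** We show that the worst-case answer is $s^2$, in the following sense. The confidence level is fixed at $1-\alpha\ge 7/8$.

(1) The irredundant inequalities do not suffice. In a model of rounded data with $k$ events, every valid region given by a separable convex criterion in these inequalities has worst-case radius at least of order $\min(1,k/\sqrt n)$. Order $\sqrt{k/n}$ is attainable (Theorem 1).

(2) Sums of two suffice on every connected graph. They form a class of at most $s^2$ inequalities that does not depend on the data, and that attains the radii stated in the abstract. At each outcome distribution, its radius is also at most a multiple of $\sqrt{\log(2s)}$ times the error of the plug-in estimator that uses all inequalities, plus a term of order $r\log(2s)/n$ (Theorem 2).

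(3) The exponent 2 is optimal. On some graphs, $s^{2-\delta}$ linear inequalities of any kind, selected in any way, cannot cover the identified set without nearly squaring the required sample size (Theorem 3).

(4) The logarithm is necessary. For each fixed $K$, on some graphs and for $n\ge s^2$, using $s^K$ inequalities improves on our bound $\sqrt{r\log s/n}$ by at most a constant (Theorem 4).

The closest work concerns identification. Core Determining Classes come from Galichon and Henry (2011) and were reduced further by Chesher and Rosen (2017). The smallest class is characterized by Luo and Wang (2016, 2017) and Luo, Ponomarev and Wang (2025). Lemma 7 of Luo and Wang (2016) rebuilds every inequality from irredundant ones with multipliers at most one. Our Lemma 2 refines this by recording how the summands are nested.

On the inference side, Chernozhukov, Hong and Tamer (2007) and Chernozhukov, Chetverikov and Kato (2019) take the list of inequalities as given. Bugni, Canay and Kim (2026) give finite-sample permutation tests for any preselected list of Artstein-type inequalities, and note that the list affects power. The advantage of local, variance-weighted inequalities is familiar from multiscale testing (Dümbgen and Spokoiny, 2001; Armstrong, 2014), and Theorem 1 is in that spirit. We know of no earlier result that supplies a near-minimax list of size polynomial in $s$ for an arbitrary graph, or that bounds the size of such a list from below. Our proofs borrow dominator trees (Lengauer and Tarjan, 1979), heavy paths (Sleator and Tarjan, 1983), and the link between induced matchings and unions of neighborhoods (Belmonte and Vatshelle, 2013).

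Section 2 sets out the model and the benchmark rate. Section 3 studies the exact class under noise. Section 4 constructs the pair class, and Section 5 gives the lower bounds. Section 6 concludes. Proofs are in the appendices.

## 2. Core Determining Class and confidence regions.

Let $G=(\mathcal U,\mathcal Y,\varphi)$ be a finite connected bipartite graph, in which the event $u\in\mathcal U$ is joined to the outcomes in $\varphi(u)\subset\mathcal Y$. Put $V=\mathcal U\cup\mathcal Y$ and $d=|V|$. Let $\Delta$ be the set of distributions on $\mathcal U$. The identified set at an outcome distribution $\mu$ is
$$Q(\mu)=\{v\in\Delta:\ v(A)\le\mu(\varphi(A))\ \text{for all }A\subset\mathcal U\}.$$
By Artstein (1983), these are the distributions obtained by dividing the mass of each outcome among its adjacent events.

We observe $n$ i.i.d. draws from $\mu$, with empirical distribution $\widehat\mu$. Throughout, $0<\alpha\le1/8$, and $c,C$ denote positive absolute constants.

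**Definition 2.1 (Validity and radius).** A region $\widehat Q\subset\Delta$ computed from the sample is *valid* if $\Pr_\mu(Q(\mu)\subset\widehat Q)\ge1-\alpha$ for all $\mu$. It is *pointwise valid* if $\Pr_\mu(v\in\widehat Q)\ge1-\alpha$ for all $\mu$ and all $v\in Q(\mu)$. Its *radius* is
$$\operatorname{rad}(\widehat Q,\mu)=\sup_{v\in\widehat Q}\ \max_{A\subset\mathcal U}\,[v(A)-\mu(\varphi(A))].$$

By max-flow min-cut, the inner maximum is the total variation distance from $v$ to $Q(\mu)$. So when $\widehat Q$ covers $Q(\mu)$, the radius is their Hausdorff distance. It never exceeds 1.

It is convenient to index inequalities by subsets of $V$. For $W\subset V$, write $v(W)=v(W\cap\mathcal U)$ and $\mu(W)=\mu(W\cap\mathcal Y)$.

**Definition 2.2 (Cut).** A set $W\subset V$ is a *cut* if:

(a) $1_W(u)\le1_W(y)$ for every edge $(u,y)$;

(b) every vertex has a neighbor on its own side of the partition $\{W,V\setminus W\}$.

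A cut is *nontrivial* if it is neither $\emptyset$ nor $V$.

The cuts are exactly the sets $\varphi(A)\cup\{u:\varphi(u)\subset\varphi(A)\}$ for $A\subset\mathcal U$. Hence the inner maximum in Definition 2.1 equals the maximum of $v(W)-\mu(W)$ over cuts.

**Definition 2.3 (Set $\mathcal S^*$).** The *exact Core Determining Class* $\mathcal S^*$ consists of the nontrivial cuts $W$ for which both $W$ and $V\setminus W$ induce connected subgraphs. Let $s=|\mathcal S^*|$.

By Theorem 1 of Luo and Wang (2016), these are the irredundant inequalities whenever $\mu$ is positive on every outcome. Our proofs use only the combinatorial description. We assume $s\ge1$, since otherwise $Q(\mu)=\Delta$.

Let $r$ be the *induced matching number* of $G$. It is the largest number of edges $(u_i,y_i)$ such that $y_j\in\varphi(u_i)$ only when $i=j$. The following benchmark is a routine consequence of VC theory.

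**Lemma 1.** *(1) Relax every Artstein inequality at $\widehat\mu$ by $\lambda=C\sqrt{(r+\log(1/\alpha))/n}$. With probability at least $1-\alpha$, the resulting region covers $Q(\mu)$ and has radius at most $2\lambda$.*

*(2) If $r\ge2$, then for every valid region there is a $\mu$ under which the radius is at least $c\min(1,\sqrt{r/n})$ with probability at least $1/8$.*

## 3. The exact Core Determining Class under noise.

**Example 1 (Rounded data).** Let $\mathcal U=\{u_1,\dots,u_k\}$, $\mathcal Y=\{y_0,\dots,y_k\}$ and $\varphi(u_i)=\{y_{i-1},y_i\}$. A value in the $i$-th bin is reported as one of the two endpoints of the bin. The graph is a path. Its exact class consists of the $2(k-1)$ bounds
$$\mu(\{y_0,\dots,y_{i-1}\})\le v(\{u_1,\dots,u_i\})\le\mu(\{y_0,\dots,y_i\}),\qquad1\le i\le k-1.$$
Since $r\le k$, Lemma 1 gives a region with radius of order at most $\sqrt{k/n}$.

**Definition 3.1 (Separable region).** A region is *separable in $\mathcal S^*$* if
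$$\widehat Q=\Big\{v\in\Delta:\sum_{S\in\mathcal S^*}\psi_S(v(S))\le\widehat c\Big\}.$$
The convex functions $\psi_S:[0,1]\to[0,\infty]$ and the finite number $\widehat c$ may depend on the sample, but not on $v$.

This includes any selection of irredundant inequalities with any relaxations, such as the hybrid method of Luo and Wang (2016). It also includes weighted maximum statistics, and the criterion of Chernozhukov, Hong and Tamer (2007) with diagonal weights, when these are applied to $\mathcal S^*$ with a common critical value.

**Theorem 1.** *In Example 1 with $k\ge10$, there is a positive $\mu$ with the following property. For every $n$ and every pointwise valid region that is separable in $\mathcal S^*$,*
$$\Pr\nolimits_\mu\Big(\operatorname{rad}(\widehat Q,\mu)\ge\tfrac1{80}\min(1,k/\sqrt n)\Big)\ge\tfrac12.$$

**Comment 3.1.** Discarding the redundant inequalities raises the sample size needed for a small radius from order $k$ to order $k^2$. The theorem does not cover critical values that vary with $v$, or statistics that use the full covariance matrix, such as that of Cox and Shi (2023).

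## 4. The pair class.

### 4.1. Construction.

Write $f\equiv g$ if two functions on $V$ differ by a constant. Since $v$ and $\mu$ both have mass one, $1_W\equiv\sum_j1_{W_j}$ implies
$$v(W)-\mu(W)=\sum_j[v(W_j)-\mu(W_j)].\tag{4.1}$$

**Definition 4.1 (Set $\mathcal S^{(2)}$).** The *pair class* $\mathcal S^{(2)}$ consists of $\mathcal S^*$ and all nontrivial cuts $W$ with $1_W\equiv1_S+1_{S'}$ for some $S,S'\in\mathcal S^*$.

Each unordered pair contributes at most one cut, so $|\mathcal S^{(2)}|\le s(s+1)/2\le s^2$. Like $\mathcal S^*$, the pair class depends only on $G$. In Example 1 it contains the inequality for every interval of events.

Let $W$ be a nontrivial cut. Call the connected components of $G[W]$ and of $G[V\setminus W]$ its *cells*, and fix a cell $X_0$. For any other cell $X$, let $D(X)$ be the complement in $V$ of the component of $G-X$ that contains $X_0$. Put $S(X)=D(X)$ if $X\subset W$, and $S(X)=V\setminus D(X)$ otherwise.

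**Lemma 2.** *(1) There are at most $2r$ cells, and $S(X)\in\mathcal S^*$ for every cell $X\ne X_0$.*

*(2) There is a set $T$ of cells, not containing $X_0$, with $1_W\equiv\sum_{X\in T}1_{S(X)}$. The sets $D(X)$, $X\in T$, are distinct and pairwise nested or disjoint. In the forest on $T$ defined by inclusion of these sets, each child lies on the opposite side of $W$ from its parent.*

A long chain in this forest is a sum of many noisy terms with alternating signs. Pairing consecutive terms cancels most of the noise. Pairing cannot cancel the noise at a branching, but the next lemma shows that all branchings together cost only a constant factor. Write $m(W)=\min(\mu(W),1-\mu(W))$.

**Lemma 3.** *For every $\mu$, the set $T$ can be partitioned into groups $\pi$ of size one or two with the following properties. For each group there is $W_\pi\in\mathcal S^{(2)}$ with $1_{W_\pi}\equiv\sum_{X\in\pi}1_{S(X)}$. For every $0<\theta<1$,*
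$$\sum_\pi m(W_\pi)^\theta\le\Big(1+\frac1{1-\theta}\Big)\sum_{\text{cells }X\ne X_0}\mu(X)^\theta.$$

### 4.2. Inference.

Let $\mathcal A$ be a class of cuts, and fix numbers $L_W$ with $\sum_{W\in\mathcal A}2e^{-L_W}\le\alpha$. Put $\widehat m(W)=\min(\widehat\mu(W),1-\widehat\mu(W))$ and
$$\widehat Q(\mathcal A)=\Big\{v\in\Delta:\ v(W)\le\widehat\mu(W)+2\sqrt{\widehat m(W)L_W/n}+L_W/n\ \text{ for all }W\in\mathcal A\Big\}.$$
We also compare with the expected Hausdorff error of the plug-in estimator $Q(\widehat\mu)$, which is
$$\rho_n(\mu)=\mathbb E\max_{A\subset\mathcal U}|\widehat\mu(\varphi(A))-\mu(\varphi(A))|.$$

**Theorem 2 (Pairs suffice).** *Let $G$ be connected, let $\mu$ and $n$ be arbitrary, and let $\widehat Q=\widehat Q(\mathcal S^{(2)})$.*

*(1) Take $L_W=L:=\log(2s^2/\alpha)$ for all $W$. With probability at least $1-\alpha$, $\widehat Q$ covers $Q(\mu)$ and*
$$\operatorname{rad}(\widehat Q,\mu)\le25\sqrt{\frac{rL}n},\qquad\operatorname{rad}(\widehat Q,\mu)\le C\Big(\sqrt L\,\rho_n(\mu)+\frac{rL}n\Big).$$

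*(2) There is a choice of the $L_W$, depending only on $G$ and $\alpha$, for which the following holds. With probability at least $1-\alpha$, $\widehat Q$ covers $Q(\mu)$ and*
$$\operatorname{rad}(\widehat Q,\mu)\le C\sqrt{\frac{r\log(2r)\log(d/\alpha)}n}.$$

**Comment 4.1.** Part (1) uses ordinary studentized Bonferroni margins. Part (2) matters when $s$ is very large. Together with Lemma 1, it shows that for $r\ge2$ the pair class is minimax up to a factor $C\log(d/\alpha)$. Its critical values involve a set cover problem, and we do not claim that they are fast to compute.

The same argument shows that the exact class can be very inefficient only on graphs of large diameter.

**Proposition 1.** *Take $L_W=L$ as in Theorem 2(1). With probability at least $1-\alpha$, $\widehat Q(\mathcal S^*)$ covers $Q(\mu)$ and has radius at most $C\sqrt{r\operatorname{diam}(G)L/n}$.*

In Example 1 this matches Theorem 1 up to the factor $\sqrt L$.

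## 5. The number of inequalities that inference needs.

**Definition 5.1.** A region is an *$N$-polytope* if, for every sample, it is the intersection of $\Delta$ with at most $N$ half-spaces $\langle f,v\rangle\le b$. The normals $f$ and the bounds $b$ are arbitrary and may depend on the sample.

**Theorem 3 (The square is necessary).** *For every $0<\delta<1$ there are constants $c_\delta,C_\delta>0$ and connected graphs with arbitrarily large $d$ and with $s\le d^{C_\delta}$. Each carries a positive $\mu$ such that, for every $n$ and every valid $s^{2-\delta}$-polytope,*
$$\Pr\nolimits_\mu\Big(\operatorname{rad}(\widehat Q,\mu)\ge c_\delta\min\Big(1,\frac d{\sqrt n\,\log d}\Big)\Big)\ge\frac12.$$

On these graphs, Theorem 2(1) gives the pair class a radius of order at most $\sqrt{d\log(d/\alpha)/n}$, with a constant depending on $\delta$.

**Comment 5.1.** Each outcome in these graphs has at most two possible events. The proof uses validity at only two distributions. So nearly $s^2$ inequalities can be needed even when $\mu$ is known up to one scalar.

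**Theorem 4 (The logarithm is necessary).** *For every $K\ge1$ there is $c_K>0$ such that, for all sufficiently large $\ell$, some connected graph with $r=\ell$ and $s=\ell^3$ has the following property. For every $n\ge s^2$ and every valid $s^K$-polytope, there is a positive $\mu$ with*
$$\Pr\nolimits_\mu\Big(\operatorname{rad}(\widehat Q,\mu)\ge c_K\sqrt{r\log s/n}\Big)\ge\frac12.$$

Thus, in the worst case, the first bound of Theorem 2(1) cannot be improved in order by adding triples, or sums of any fixed number of irredundant inequalities.

## 6. Conclusion.

The smallest class that identifies the model can be a poor class for inference. Adding pairwise sums repairs this on every connected graph. In the worst case, no smaller power of $s$ is enough, and no larger fixed power removes the remaining logarithm.

The lower bounds concern particular graphs and an unrestricted $v$, so a parametric submodel may need fewer inequalities. Theorems 3 and 4 require coverage of the whole identified set. They count inequalities in $v$ alone, and do not apply to descriptions with auxiliary flow variables. We do not know whether the factor $\sqrt{\log(2r)}$ in Theorem 2(2) can be removed.

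## 7. References.

Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. Journal of Econometrics, 181, 92-116.

Artstein, Z. (1983). Distributions of random sets and random selections. Israel Journal of Mathematics, 46, 313-324.

Belmonte, R., Vatshelle, M. (2013). Graph classes with structured neighborhoods and algorithmic applications. Theoretical Computer Science, 511, 54-65.

Bugni, F. A., Canay, I. A., Kim, D. (2026). Permutation tests for compatibility. arXiv:2612.27481.

Canonne, C. L. (2020). A short note on learning discrete distributions. arXiv:2002.11457.

Chernozhukov, V., Chetverikov, D., Kato, K. (2019). Inference on causal and structural parameters using many moment inequalities. Review of Economic Studies, 86, 1867-1900.

Chernozhukov, V., Hong, H., Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models. Econometrica, 75, 1243-1284.

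Chesher, A., Rosen, A. M. (2017). Generalized instrumental variable models. Econometrica, 85, 959-989.

Cox, G., Shi, X. (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. Review of Economic Studies, 90, 201-228.

Dümbgen, L., Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. Annals of Statistics, 29, 124-152.

Galichon, A., Henry, M. (2011). Set identification in models with multiple equilibria. Review of Economic Studies, 78, 1264-1298.

Lengauer, T., Tarjan, R. E. (1979). A fast algorithm for finding dominators in a flowgraph. ACM Transactions on Programming Languages and Systems, 1, 121-141.

Luo, Y., Ponomarev, K., Wang, H. (2025). Selecting inequalities for sharp identification in models with set-valued predictions. Working paper.

Luo, Y., Wang, H. (2016). Core determining class: construction, approximation and inference. Working paper, version of December 15.

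Luo, Y., Wang, H. (2017). Core determining class and inequality selection. American Economic Review: Papers & Proceedings, 107(5), 274-277.

Sleator, D. D., Tarjan, R. E. (1983). A data structure for dynamic trees. Journal of Computer and System Sciences, 26, 362-391.

Vershynin, R. (2018). High-Dimensional Probability. Cambridge University Press.

## 8. Appendix A: Proofs in Sections 2 and 3.

**Proof of Lemma 1.** Suppose the family $\{\varphi(A)\}$ shatters $y_1,\dots,y_k$. Then for each $i$ some event is adjacent to $y_i$ and to no other $y_j$, so $k\le r$. Conversely, the outcomes of an induced matching are shattered. The VC dimension is therefore $r$.

The VC inequality (Vershynin, 2018, Theorem 8.3.23) gives $\rho_n(\mu)\le C\sqrt{r/n}$. By the bounded differences inequality, $\max_A|\widehat\mu(\varphi(A))-\mu(\varphi(A))|\le\lambda$ with probability at least $1-\alpha$. This proves (1).

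For (2), take an induced matching $(u_i,y_i)_{i\le r}$, and let $\mu$ be supported on its outcomes. Suppose $\widehat Q$ covers $Q(\mu)$ with radius at most $x$. Then for every $I\subset\{1,\dots,r\}$, the number $\sup_{v\in\widehat Q}v(\{u_i:i\in I\})$ is within $x$ of $\mu(\{y_i:i\in I\})$. Any distribution on the $y_i$ that fits these numbers to within $x$ is within $2x$ of $\mu$ in total variation. But estimating a distribution on $r\ge2$ points with success probability $3/4$ requires an error of at least $c\min(1,\sqrt{r/n})$; see Canonne (2020). □

**Lemma 4.** *Let $\mu$ give mass $1/4$ to each of two outcomes $y,y'$. Let $\mu^\pm=\mu\pm\tau(\delta_y-\delta_{y'})$, where $0<\tau\le1/(16\sqrt n)$. If $\Pr_{\mu^+}(E^+)\ge7/8$ and $\Pr_{\mu^-}(E^-)\ge7/8$, then $\Pr_\mu(E^+\cap E^-)\ge1/2$.*

**Proof.** We have $\mathrm{KL}(\mu^\pm\|\mu)\le\chi^2(\mu^\pm\|\mu)=8\tau^2$. By Pinsker's inequality, the laws of the sample under $\mu^\pm$ and $\mu$ are within $2\tau\sqrt n\le1/8$ in total variation. So each of $E^+$ and $E^-$ has probability at least $3/4$ under $\mu$. □

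**Proof of Theorem 1.** Give $y_0$ and $y_k$ mass $1/4$ each, and give every other outcome mass $\beta=1/(2(k-1))$. Let $\tau=\frac1{16}\min(n^{-1/2},k^{-1})$, so that $\tau\le\beta/2$. Let $\mu^\pm=\mu\pm\tau(\delta_{y_0}-\delta_{y_k})$.

For $\xi\in[-1,1]^{k-1}$, define $v_\xi$ of total mass one through its cumulative sums
$$F_\xi(i)=v_\xi(\{u_1,\dots,u_i\})=\tfrac14+(i-\tfrac12)\beta+\xi_i(\tfrac\beta2+\tau),\qquad1\le i\le k-1.$$
These sums lie in $[0,1]$, and they are nondecreasing whenever $|\xi_{i+1}-\xi_i|\le1$ for all $i$. In that case $v_\xi\in\Delta$.

The point $v_{\mathbf 1}$ assigns the $\mu^+$-mass of each outcome to its leftmost event, so $v_{\mathbf 1}\in Q(\mu^+)$. Likewise $v_{-\mathbf 1}\in Q(\mu^-)$. By Lemma 4, both points belong to $\widehat Q$ with probability at least $1/2$ under $\mu$. Work on this event.

The criterion has the form $\Psi(v)=\sum_i\phi_i(v(\{u_1,\dots,u_i\}))$ with each $\phi_i$ convex. Take $\xi_i=\sin(\pi i/2)$. Convexity in each coordinate gives
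$$\Psi(v_\xi)+\Psi(v_{-\xi})\le\Psi(v_{\mathbf 1})+\Psi(v_{-\mathbf 1})\le2\widehat c.$$
Hence $v_\zeta\in\widehat Q$ for $\zeta=\xi$ or for $\zeta=-\xi$.

In either case, at least $\lfloor(k-3)/4\rfloor\ge k/10$ indices $i\le k-3$, spaced four apart, have $\zeta_i=-1$ and $\zeta_{i+2}=1$. For each such $i$,
$$v_\zeta(\{u_{i+1},u_{i+2}\})=3\beta+2\tau,\qquad\mu(\varphi(\{u_{i+1},u_{i+2}\}))=3\beta.$$
The union of these pairs of events violates its inequality by at least $k\tau/5$. □

## 9. Appendix B: Proofs in Section 4.

**Proof of Lemma 2.** By (b), every cell contains an edge. One edge from each cell on a given side forms an induced matching. So there are at most $2r$ cells. Note also that every union of cells satisfies (b).

Fix $X\ne X_0$. The set $V\setminus D(X)$ is connected by definition. The set $D(X)$ consists of $X$ and the other components of $G-X$, each of which is attached to $X$. So it is connected too, and both sets are unions of cells.

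An edge leaving $D(X)$ starts in $X$ and ends in another cell. It therefore joins $W$ to $V\setminus W$, and by (a) its outcome is the end in $W$. This end lies in $S(X)$, whichever side $X$ is on. Thus $S(X)$ satisfies (a), and $S(X)\in\mathcal S^*$.

Now contract each cell to a point. Say that $X$ *dominates* $X'$ if every path from $X_0$ to $X'$ in the contracted graph contains $X$. Domination is the ancestor relation of a tree rooted at $X_0$ (Lengauer and Tarjan, 1979). The set $D(X)$ is the union of the cells that $X$ dominates.

Let $T$ be the set of cells that lie on the opposite side from their parent in this tree. Put $\epsilon(X)=1$ if $X\subset W$, and $\epsilon(X)=-1$ otherwise. Telescoping from the root gives
$$1_W\equiv\sum_{X\in T}\epsilon(X)1_{D(X)}\equiv\sum_{X\in T}1_{S(X)}.$$
Along a branch, the side changes exactly at the members of $T$. This gives the alternation in (2). □

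**Proof of Lemma 3.** Work in the forest on $T$. For each $X$ that has children, call one child with the largest $\mu(D(\cdot))$ *heavy*, and call its other children *light*. The edges to heavy children divide $T$ into paths, each ending at a leaf. Along each path, group consecutive members in pairs, starting from the top. At most the leaf is left alone.

For a pair $\pi=(X,X')$ with $X'$ the heavy child of $X$, put $P_\pi=D(X)\setminus D(X')$. For a lone leaf $X$, put $P_\pi=D(X)$. Let $W_\pi=P_\pi$ if $X\subset W$, and $W_\pi=V\setminus P_\pi$ otherwise. In a pair, $\epsilon(X')=-\epsilon(X)$. So in both cases
$$1_{W_\pi}\equiv\epsilon(X)1_{P_\pi}\equiv\sum_{X''\in\pi}1_{S(X'')}.$$
Property (a) is preserved by sums, and $W_\pi$ is a union of cells. Also, $P_\pi$ contains $X$ and misses $X_0$. Hence $W_\pi$ is a nontrivial cut in $\mathcal S^{(2)}$, and $m(W_\pi)\le\mu(P_\pi)$.

For $X\in T$, let $o_X$ be the mass of $D(X)$ outside the sets $D(X')$ of its children. These remainders are disjoint unions of cells other than $X_0$. By subadditivity of $x^\theta$,
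$$O:=\sum_{X\in T}o_X^\theta\le\sum_{\text{cells }X\ne X_0}\mu(X)^\theta.$$
Let $\Lambda=\sum\mu(D(X'))^\theta$, summed over all light children $X'$. If $X$ is the top member of $\pi$, then $\mu(P_\pi)$ is $o_X$ plus the masses $\mu(D(X'))$ of the light children of $X$. Hence $\sum_\pi\mu(P_\pi)^\theta\le O+\Lambda$.

It remains to bound $\Lambda$. For $a\ge b\ge0$, concavity gives $(a+b)^\theta\le a^\theta+\theta b^\theta$. Suppose the children of $X$ have masses $a_1\ge a_2\ge\cdots$. Adding them one at a time,
$$\mu(D(X))^\theta\le o_X^\theta+\sum_{j\ge1}a_j^\theta-(1-\theta)\sum_{j\ge2}a_j^\theta.$$
Sum over $X\in T$. Every term $a_j^\theta$ in the first sum on the right also appears on the left, so $(1-\theta)\Lambda\le O$. □

**Lemma 5.** *With probability at least $1-\alpha$, the region $\widehat Q(\mathcal A)$ covers $Q(\mu)$, and all $v\in\widehat Q(\mathcal A)$ and $W\in\mathcal A$ satisfy*
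$$v(W)-\mu(W)\le4\sqrt{m(W)L_W/n}+4L_W/n.$$

**Proof.** Let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence. Chernoff's bound shows that $n\,\mathrm{kl}(\widehat\mu(W),\mu(W))\le L_W$ for all $W\in\mathcal A$, with probability at least $1-\alpha$. Work on this event, and put $t=\sqrt{L_W/n}$.

The divergence dominates the squared Hellinger distance. So $|\sqrt{\widehat\mu(P)}-\sqrt{\mu(P)}|\le t$ for $P=W$ and for $P=V\setminus W$. It follows that $\sqrt{\widehat m(W)}\le\sqrt{m(W)}+t$, and that
$$|\widehat\mu(W)-\mu(W)|\le2t\sqrt{\min(\widehat m(W),m(W))}+t^2.$$
The bound with $\widehat m(W)$ gives coverage. Adding the bound with $m(W)$ to the margin $2t\sqrt{\widehat m(W)}+t^2$ gives the stated inequality. □

**Proof of Theorem 2.** Work on the event of Lemma 5. Fix $v\in\widehat Q$ and a nontrivial cut $W$. Take for $X_0$ a cell of largest $\mu$-mass. By (4.1) and Lemmas 2, 3 and 5,
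$$v(W)-\mu(W)\le4\sum_\pi\sqrt{m(W_\pi)L_{W_\pi}/n}+\frac4n\sum_\pi L_{W_\pi},\tag{9.1}$$
where there are at most $2r$ groups.

*Part (1).* Lemma 3 with $\theta=1/2$ bounds (9.1) by
$$12\sqrt L\sum_{X\ne X_0}\sqrt{\mu(X)/n}+8rL/n.\tag{9.2}$$
By Cauchy–Schwarz this is at most $17\sqrt{rL/n}+8rL/n$. Since the radius is at most 1, the first bound follows.

For the second bound, note that every cell $X\ne X_0$ has mass $p\le1/2$. We claim that
$$\sqrt{p/n}\le4\,\mathbb E|\widehat\mu(X)-p|+1/n.$$
This is clear if $np<1$. Otherwise, the centered count $Z=n(\widehat\mu(X)-p)$ has variance $x\ge np/2\ge1/2$, and $\mathbb EZ^4\le3x^2+x\le5x^2$. Hölder's inequality gives $\mathbb E|Z|\ge x^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt{np/10}$, which proves the claim.

Any union of cells inside $W$ is a cut. So is the complement of any union of cells outside $W$. Split the cells into four families, by side and by the sign of $\widehat\mu(X)-\mu(X)$. This gives $\sum_X\mathbb E|\widehat\mu(X)-\mu(X)|\le4\rho_n(\mu)$. The sum in (9.2) is therefore at most $16\rho_n(\mu)+2r/n$, and the second bound follows because $L\ge1$.

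*Part (2).* Write $\mathcal N(\cdot)$ for the set of neighbors. For a nonempty set $I$ contained in $\mathcal U$ or in $\mathcal Y$, put
$$\langle I\rangle=\mathcal N(I)\cup\{x\in V:\mathcal N(x)\subset\mathcal N(I)\}.$$
For $S\in\mathcal S^*$, let $\kappa(S)$ be the least $|I|$ such that $S$ or $V\setminus S$ is a component of $G-\langle I\rangle$. The choice $I=S\cap\mathcal U$ shows that $\kappa(S)\le d$.

Since $G$ is connected, a set and its complement cannot both be nontrivial cuts. So at most $d^{j+1}$ members of $\mathcal S^*$ have $\kappa(S)=j$. The weights $\omega_0(S)=d^{-\kappa(S)-2}$ therefore sum to at most 1.

For $W'\in\mathcal S^{(2)}$, let $\omega(W')$ be the largest product of the weights $\omega_0$ over the representations of $W'$ by one or two members of $\mathcal S^*$. These numbers sum to at most 2. So $L_{W'}=\log(4/(\alpha\,\omega(W')))$ is an admissible choice.

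For a cell $X\subset W$, take a minimal $I_X\subset X\cap\mathcal U$ with $\mathcal N(I_X)=X\cap\mathcal Y$. For a cell outside $W$, do the same with events and outcomes exchanged. Properties (a) and (b) show that these sets exist and that $\langle I_X\rangle=X$. Hence $\kappa(S(X))\le|I_X|$.

By minimality, each member of $I_X$ has a neighbor that is adjacent to no other member. These edges, taken over all cells on one side, form an induced matching. Thus $\sum_X|I_X|\le2r$, and
$$\sum_\pi L_{W_\pi}\le2r\log(4/\alpha)+6r\log d\le6r\log(d/\alpha).$$
Lemma 3 with $1-\theta=1/\log(8r)$, followed by Hölder's inequality, gives
$$\sum_\pi m(W_\pi)\le\sum_\pi m(W_\pi)^\theta\le(1+\log(8r))(2r)^{1-\theta}\le C\log(2r).$$
Apply Cauchy–Schwarz to (9.1), and use again that the radius is at most 1. □

**Proof of Proposition 1.** Use (4.1) with Lemmas 2 and 5, without pairing. If a vertex lies in $D(X)$, then $X$ meets a shortest path from $X_0$ to that vertex. So each vertex lies in at most $\operatorname{diam}(G)$ of the sets $D(X)$, and $\sum_{X\in T}m(S(X))\le\operatorname{diam}(G)$. By Cauchy–Schwarz, the radius is at most $4\sqrt{2r\operatorname{diam}(G)L/n}+8rL/n$. It is also at most 1. □

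## 10. Appendix C: Proofs in Section 5.

For $f:\mathcal U\to\mathbb R$, put
$$M_\mu(f)=\sum_y\mu(y)\max\{f(u):y\in\varphi(u)\}.$$
Assigning each outcome to a maximizing event gives a point of $Q(\mu)$. Hence, if $\langle f,v\rangle\le b$ on $Q(\mu)$, then $b\ge M_\mu(f)$.

**Proof of Theorem 3.**

*Step 1: the graph.* Choose $\gamma\in(0,1/2)$ with binary entropy at most $\delta/4$. For $\ell\ge2$, let $w=\lceil(2/\delta)\log_2(64\ell^4)\rceil$.

The events are *hubs* $h_0,\dots,h_\ell$ and *connectors* $x_{ij}$, for $1\le i\le\ell$ and $1\le j\le w$. Each connector $x_{ij}$ has two outcomes, called *links*. One is shared with $h_{i-1}$ and the other with $h_i$. The connectors and links with first index $i$ form *block* $i$. Two further outcomes, $y$ and $y'$, are adjacent only to $h_0$ and only to $h_\ell$ respectively. Thus $d=3\ell w+\ell+3$, and $\ell\ge c_\delta d/\log d$.

A member of $\mathcal S^*$ is determined by its set of events. That set and its complement in $\mathcal U$ are nonempty and connected through links. If one of them contains no hub, it is a single connector. Otherwise the hubs are divided at a single block, and only the connectors of that block can be placed freely. Therefore
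$$s\le2\ell w+2\ell2^w\le4\ell2^w\le d^{C_\delta}.$$

Give $y$ and $y'$ mass $1/4$ each, and give each link mass $\beta=1/(4\ell w)$. Put
$$\tau=\min\Big(\frac1{16\sqrt n},\frac\gamma{64\ell}\Big),\qquad\eta=\frac\tau w\le\frac\beta4.$$
By Lemma 4, with probability at least $1/2$ under $\mu$, the polytope contains both $Q(\mu^+)$ and $Q(\mu^-)$. On this event, each of its inequalities satisfies
$$b\ge M_\mu(f)+\tau|f(h_0)-f(h_\ell)|.\tag{10.1}$$

*Step 2: distant points.* Let $\sigma=(\sigma_1,\dots,\sigma_\ell)$, where each $\sigma_i\subset\{1,\dots,w\}$ has size at most $w/2$. Let $A_\sigma$ consist of the even hubs and the connectors $x_{ij}$ with $j\in\sigma_i$. Call a link *split* if exactly one of its ends is in $A_\sigma$. Exactly one of the two links at each connector is split.

Define $v_\sigma$ as follows:

- $y$ and $y'$ give their mass to their hubs;
- an unsplit link gives $\beta/2$ to each end;
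- a split link gives $\beta+\eta$ to its end in $A_\sigma$, and $-\eta$ to its other end.

Negative amounts go only to connectors and odd hubs, and at least half of the links at each of these are unsplit. So $v_\sigma\in\Delta$. Moreover,
$$v_\sigma(A_\sigma)-\mu(\varphi(A_\sigma))=\ell w\eta=\ell\tau.$$
It suffices to show that the polytope contains some $v_\sigma$.

*Step 3: one inequality excludes few of these points.* Fix $(f,b)$ satisfying (10.1). Block $i$ joins an even hub to an odd hub. Let $g_i$ be the value of $f$ at the even hub minus its value at the odd hub. Then
$$f(h_0)-f(h_\ell)=\sum_i(-1)^{i-1}g_i.$$

Travel from the even hub through $x_{ij}$ to the odd hub. The drops of $f$ across the two links add up to $g_i$. Let $e_{ij}$ be the drop across the unsplit link. In $\langle f,v_\sigma\rangle-M_\mu(f)$, the split link contributes at most $\eta(g_i-e_{ij})$, and the unsplit link contributes $-\beta|e_{ij}|/2$. The outcomes $y$ and $y'$ contribute zero. So block $i$ contributes at most
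$$\tau|g_i|-\frac\beta4\sum_j|e_{ij}|.\tag{10.2}$$

Let $\sigma_i^f\subset\{1,\dots,w\}$ be a choice that, at every connector, leaves unsplit a link with the smaller absolute drop. It depends only on $f$. For $j\in\sigma_i\triangle\sigma_i^f$ we have $|e_{ij}|\ge|g_i|/2$.

Call block $i$ *close* if $|\sigma_i\triangle\sigma_i^f|<\gamma w$. A close block contributes at most $\tau|g_i|$. Since $\gamma w\beta/8\ge2\tau$, (10.2) shows that any other block contributes at most $-\tau|g_i|$.

If no block is close, then $\langle f,v_\sigma\rangle\le M_\mu(f)\le b$. If only block $i_0$ is close, then
$$\langle f,v_\sigma\rangle-M_\mu(f)\le\tau\Big(|g_{i_0}|-\sum_{i\ne i_0}|g_i|\Big)\le\tau|f(h_0)-f(h_\ell)|.$$
By (10.1), the inequality can therefore exclude $v_\sigma$ only if at least two blocks are close.

*Step 4: counting.* Draw the $\sigma_i$ independently and uniformly from the permitted sets, of which there are at least $2^{w-1}$. By the entropy bound for Hamming balls, at most $2^{\delta w/4}$ of them make block $i$ close. So a given inequality excludes $v_\sigma$ with probability at most $2\ell^22^{-(2-\delta/2)w}$.

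There are at most $s^{2-\delta}\le16\ell^22^{(2-\delta)w}$ inequalities. The probability that any of them excludes $v_\sigma$ is at most $32\ell^42^{-\delta w/2}\le1/2$. Hence some $v_\sigma$ belongs to the polytope, and the radius is at least
$$\ell\tau=\min\Big(\frac\ell{16\sqrt n},\frac\gamma{64}\Big).\qquad\square$$

**Proof of Theorem 4.**

*Step 1: the graph.* Let $q=\ell^2$. The events are a hub $h$ and $u_{ij}$, for $1\le i\le\ell$ and $1\le j\le q$. The outcomes are $y_{ij}$ and $z_i$, over the same ranges. Set
$$\varphi(u_{ij})=\{y_{i1},\dots,y_{ij}\},\qquad\varphi(h)=\mathcal Y.$$
The vertices $u_{ij},y_{ij}$ with first index $i$ form *chain* $i$. Write $u_{i,q+1}=h$.

No nontrivial cut contains $h$. So the members of $\mathcal S^*$ are the nonempty initial segments of single chains, and $s=\ell^3$. An induced matching with more than one edge avoids $h$ and uses at most one event from each chain. So $r=\ell$.

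Let $\mu$ give mass $a=1/(4\ell)$ to each $y_{i1}$ and each $z_i$. Let it give mass $\beta=1/(2\ell(q-1))\le a$ to every other outcome. Put
$$\varepsilon=\sqrt{\frac{\ell\log\ell}{8n}},\qquad t=\varepsilon a=\sqrt{\frac{\log\ell}{128\,\ell n}}.$$
Since $n\ge\ell^6$, we have $\varepsilon\le1/2$ and $t\le\beta/2$. For $B\subset\{1,\dots,\ell\}$, obtain $\mu^B$ from $\mu$ by moving mass $t$ from $z_i$ to $y_{i1}$ for each $i\in B$.

*Step 2: the region must allow for many shifts.* Let $J$ be the union of all $B'$ with $Q(\mu^{B'})\subset\widehat Q$. This set is a function of the sample. Draw $B$ by including each index independently with probability $p=\ell^{-1/2}$, and then sample from $\mu^B$. Validity gives $\Pr(B\subset J)\ge7/8$.

The likelihood ratio of $\mu^B$ to $\mu$ is $\prod_{i\in B}R_i$. Here $R_i=(1+\varepsilon)^{n_i}(1-\varepsilon)^{n_i'}$, and $n_i,n_i'$ are the counts of $y_{i1}$ and $z_i$. Given the sample, the events $\{i\in B\}$ are therefore independent, with probabilities $p_i=pR_i/(1-p+pR_i)$.

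Under $\mu^B$, the mean of $1/R_i$ is 1 if $i\in B$. If $i\notin B$, it is
$$\Big(1+\frac{2a\varepsilon^2}{1-\varepsilon^2}\Big)^n\le e^{4na\varepsilon^2}=\ell^{1/8}.$$
Apply Markov's inequality twice. With probability at least $1-4\ell^{-1/8}$, all but at most $\ell/4$ indices have $R_i\ge\ell^{-1/4}$, and hence $p_i\ge\ell^{-3/4}/2$.

For such a sample, if $|J|<\ell/2$, then the conditional probability that $B\subset J$ is at most $\exp(-\ell^{1/4}/8)$. Thus $\Pr(|J|\ge\ell/2)\ge7/8-o(1)$ as $\ell\to\infty$. Also, $\Pr(|B|>\ell/4)\le4\ell^{-1/2}$. For large $\ell$, some fixed $B$ therefore satisfies
$$\Pr\nolimits_{\mu^B}(|J\setminus B|\ge\ell/4)\ge1/2.$$
Fix this $B$ and a sample in this event.

*Step 3: distant points.* Let $k=\lceil3K\rceil$ and $\tau=t/k$. For $\sigma\in\{1,\dots,q\}^\ell$, define $v_\sigma$ from $\mu$ as follows:

- each $z_i$ gives its mass to $h$;
- if $i\in J$ and $j=\sigma_i$, then $y_{ij}$ gives $\mu(y_{ij})+\tau$ to $u_{ij}$, and $-\tau$ to $u_{i,j+1}$;
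- every other $y_{ij}$ gives half of its mass to each of $u_{ij}$ and $u_{i,j+1}$.

Since $\tau\le\beta/2$ and $\tau\le a$, we have $v_\sigma\in\Delta$. The set $A=\{u_{ij}:i\in J\setminus B,\ j\le\sigma_i\}$ satisfies
$$v_\sigma(A)-\mu^B(\varphi(A))=\tau|J\setminus B|\ge\frac{\ell t}{4k}\ge c_K\sqrt{\frac{r\log s}n}.$$

*Step 4: one of these points survives.* Fix an inequality $(f,b)$ of the polytope. Subtracting a constant from $f$ and $b$, assume $f(h)=0$. Let $\bar f(u_{ij})=\max_{j\le j'\le q+1}f(u_{ij'})$ and $\bar f(h)=0$. Then $f\le\bar f$, and
$$M_\mu(f)=\sum_{i,j}\mu(y_{ij})\bar f(u_{ij}).$$
Put $g_i=\bar f(u_{i1})\ge0$. We have $M_{\mu^{B'}}(f)=M_\mu(f)+t\sum_{i\in B'}g_i$. So the definition of $J$ gives
$$b\ge M_\mu(f)+t\max_{i\in J}g_i.\tag{10.3}$$

The drops $e_{ij}=\bar f(u_{ij})-\bar f(u_{i,j+1})$ are nonnegative and sum over $j$ to $g_i$. In $\langle\bar f,v_\sigma\rangle-M_\mu(f)$, a chain outside $J$ contributes at most zero. A chain $i\in J$ contributes at most
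$$\tau e_{i\sigma_i}-\frac\beta2(g_i-e_{i\sigma_i}).$$
This is always at most $\tau g_i$. It is at most zero unless $e_{i\sigma_i}>g_i/2$, and that holds for at most one value of $\sigma_i$.

Since $k\tau=t$, (10.3) shows that the inequality can exclude $v_\sigma$ only if at least $k+1$ chains take their exceptional value. For uniformly random $\sigma$, this has probability at most $\binom\ell{k+1}q^{-(k+1)}\le\ell^{-(k+1)}$. There are at most $s^K\le\ell^k$ inequalities, so some $v_\sigma$ satisfies them all. Step 3 then gives the bound on $\operatorname{rad}(\widehat Q,\mu^B)$. □
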